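# Limits of the adversarial chain rules for quantum Rényi divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Fawzi and Fawzi based adversarial channel discrimination on two chain rules: a single-letter rule for the measured Rényi divergence and a regularized rule for the sandwiched one. We determine how far these rules extend. We allow every lower semicontinuous quantum extension of the Rényi divergence of order $0<\alpha<\infty$ that obeys data processing and is additive on classical tensor factors. For $\alpha\le1$, every fully additive extension satisfies the regularized rule, including the Belavkin–Staszewski relative entropy. For $\alpha>1$, the sandwiched divergence is the only fully additive extension that does. The single-letter rule characterizes the measured divergence for $\alpha\ge1$. For $\alpha<1$ it holds for a larger divergence, which we prove is the largest possible among convex extensions. Finally, the Uhlmann fidelity gives the only fully additive extension whose minimum output channel divergence never needs regularization. For each $\alpha\ne1/2$, one pair of channels is a counter-example for all fully additive extensions at once.

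---

A classical Rényi divergence has many quantum extensions. Whether one of them can be used to analyze a sequential process usually depends on a chain rule, which bounds the effect of a single step. Upper bounds of this kind limit an adaptive tester [1,2]. Fang, Fawzi and Fawzi [3] found lower bounds, which limit an adaptive adversary. From them they derived a Stein's lemma for adversarial channel discrimination and a relative entropy accumulation theorem.

Their proof passes through measurements, so it reaches only the smallest extensions. The full family is much larger, as Roy's recent classification of the additive extensions shows [4]. Their Stein exponent also requires regularization [3,5]. Beigi, Rubboli and Tomamichel gave a criterion for when regularization is needed within the $\alpha$-$z$ family with a fixed first argument [6], and Fang and Hayashi showed non-additivity for the Petz divergence between sets [7]. These results concern particular formulas. They leave two questions open. Which divergences obey the adversarial chain rules? Could a better choice of divergence remove the regularization?

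We answer both questions for the additive extensions, and treat non-additive extensions for the single-letter rule. The answers characterize the sandwiched divergence, the measured divergence and the fidelity, in the spirit of the characterization of the Umegaki relative entropy by superadditivity [8]. The proofs do not use the classification in [4].

*Adversarial chain rules.—* All systems are finite-dimensional. Let $\mathscr D$ denote the states, $\mathscr H_+$ the positive semidefinite operators, and $D_\alpha$ the classical Rényi divergence.

**Definition 1** (Quantum Rényi divergence.) Let $\alpha\in(0,\infty)$. A *quantum Rényi divergence of order $\alpha$* is a function $\mathbb D:\mathscr D\times\mathscr H_+\to(-\infty,+\infty]$, defined in every dimension, such that

- (D1) $\mathbb D$ does not increase under quantum channels;
- (D2) $\mathbb D(1\|1)=0$, and $\mathbb D(\rho\otimes p\|\sigma\otimes q)=\mathbb D(\rho\|\sigma)+D_\alpha(p\|q)$ for diagonal $p,q$;
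- (D3) $\mathbb D$ is lower semicontinuous.

It is *additive* if it is additive on all tensor products. For $\alpha<1$ put $\mathbb Q(t\rho\|\sigma):=t^\alpha e^{(\alpha-1)\mathbb D(\rho\|\sigma)}$ for $t\ge0$. We call $\mathbb D$ *convex* if $\mathbb Q$ is jointly concave on $\mathscr H_+\times\mathscr H_+$.

The measured divergence $D_{\mathrm M,\alpha}$ is an example. Additive examples are the sandwiched divergence $D_{\mathrm S,\alpha}$ for $\alpha\ge1/2$ and the Petz and geometric divergences for $\alpha\le2$. At $\alpha=1$ these become the Umegaki and Belavkin–Staszewski relative entropies.

Let $\mathcal N\in\mathrm{CPTP}(A\!:\!B)$ and $\mathcal M\in\mathrm{CP}(A\!:\!B)$. Following [3], the minimum output channel divergence and, for additive $\mathbb D$, its regularization are

$$\mathbb D^{\inf}(\mathcal N\|\mathcal M):=\inf_{\rho,\sigma\in\mathscr D(A)}\mathbb D(\mathcal N(\rho)\|\mathcal M(\sigma)),\qquad \mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M):=\lim_{n\to\infty}\tfrac1n\mathbb D^{\inf}(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n}).$$

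The *single-letter* and *regularized chain rules* state that, for all such maps and all $\rho\in\mathscr D(RA)$ and $\sigma\in\mathscr H_+(RA)$,

$$\mathbb D(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))\ge\mathbb D(\rho_R\|\sigma_R)+\mathbb D^{\inf}(\mathcal N\|\mathcal M),\tag{1}$$

$$\mathbb D(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))\ge\mathbb D(\rho_R\|\sigma_R)+\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M).\tag{2}$$

Ref. [3] proves (1) for $D_{\mathrm M,\alpha}$ and (2) for $D_{\mathrm S,\alpha}$.

An adaptive adversary keeps the environment of each channel use, and processes it together with a quantum memory to produce the next input. Let $\mathscr A_n$ and $\mathscr B_n$ be the sets of outputs obtainable in $n$ rounds from $\mathcal N$ and from $\mathcal M$. We write $\mathbb D(\mathscr A_n\|\mathscr B_n)$ for the infimum of $\mathbb D$ over the two sets.

*The regularized chain rule.—* The status of (2) changes abruptly at order one.

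**Theorem 1** (Regularized chain rule.) *For an additive quantum Rényi divergence $\mathbb D$ of order $\alpha$, the following are equivalent.*

1. *$\mathbb D$ satisfies (2).*
2. *$\lim_n\frac1n\mathbb D(\mathscr A_n\|\mathscr B_n)=\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M)$ for all $\mathcal N,\mathcal M$.*
3. *Either $\alpha\le1$, or $\alpha>1$ and $\mathbb D=D_{\mathrm S,\alpha}$.*

*When these fail, (2) is violated by arbitrarily large amounts, with $\mathcal N$ a two-outcome measurement and $\mathcal M$ a channel that outputs a fixed biased coin.*

Up to order one, the equality of adaptive and non-adaptive rates is thus a consequence of the axioms alone. Above order one, every other additive divergence has a pair of channels on which the adaptive adversary achieves a strictly lower rate. For the Petz divergence of order two, (2) already fails when $R$, $A$ and $B$ are qubits.

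*The single-letter chain rule.—* For $\alpha<1$, write $X\#Y:=X^{1/2}(X^{-1/2}YX^{-1/2})^{1-\alpha}X^{1/2}$ for the weighted Kubo–Ando mean [9]. Define

$$Q_{\mathrm{KA},\alpha}(\rho\|\sigma):=\inf\big\{\alpha\operatorname{Tr}\rho X+(1-\alpha)\operatorname{Tr}\sigma Y:\ X,Y>0,\ X\#Y\ge I\big\}\tag{3}$$

and $D_{\mathrm{KA},\alpha}:=\frac1{\alpha-1}\log Q_{\mathrm{KA},\alpha}$.

**Theorem 2** (Single-letter chain rule.) *Let $\mathbb D$ be a quantum Rényi divergence of order $\alpha$, not necessarily additive.*

*(a) For $\alpha\ge1$, $\mathbb D$ satisfies (1) if and only if $\mathbb D=D_{\mathrm M,\alpha}$.*

*(b) For $\alpha<1$, if $\mathbb D$ is convex and satisfies (1), then $D_{\mathrm M,\alpha}\le\mathbb D\le D_{\mathrm{KA},\alpha}$. The upper bound is itself a convex quantum Rényi divergence satisfying (1), and it differs from $D_{\mathrm M,\alpha}$.*

Part (a) assumes no convexity. In part (b) the two ends can be infinitely far apart: $D_{\mathrm{KA},\alpha}$ is infinite on any two distinct pure states.

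*The need for regularization.—* The maximum output fidelity is multiplicative [10], so $D^{\inf}_{\mathrm S,1/2}$ is additive, as noted in [3]. At finite positive order this is the only such case.

**Theorem 3** (Need for regularization.)

*(a) For every $\alpha\in(0,\infty)\setminus\{1/2\}$ there are quantum channels $\mathcal N,\mathcal M$ such that $\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M)<\mathbb D^{\inf}(\mathcal N\|\mathcal M)$ for every additive quantum Rényi divergence $\mathbb D$ of order $\alpha$.*

*(b) An additive quantum Rényi divergence of order $1/2$ has $\mathbb D^{\inf,\infty}=\mathbb D^{\inf}$ on all pairs of channels if and only if $\mathbb D(\rho\|\sigma)=-2\log\|\sqrt\rho\sqrt\sigma\|_1$.*

*Witnesses and proof outline.—* For Theorem 1 we take many copies and compress $R^n$ to polynomial dimension by Schur–Weyl duality, a standard step in hypothesis testing [11]. The compressed reference decouples at polynomial cost, which settles $\alpha<1$. At order one, the first argument tolerates only a factor close to one. We therefore erase the reference with Chebyshev filters, like those used for ground-state projectors [12]. Approximate matrix units also serve to reach order one in [4]. Above order one, a rare measurement outcome steers $\rho_R$ to its pinched version, which forces the sandwiched value.

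Theorems 2 and 3 rest on *witnesses*, which are lower bounds on $\mathbb D$ in terms of two expectation values. From a witness that is too strong we build channels whose entangled inputs produce *commuting* outputs below the single-letter value. All extensions agree on such outputs. The threshold is a geometric mean, in line with the characterization of that mean through tensor powers by Frenkel, Mosonyi, Vrana and Weiner [13]. The purification step in Theorem 2(a) is modeled on the Uhlmann theorem for measured divergences [14]. Theorem 3(b) borrows two ideas from the theory of asymmetry: weak coherence can be amplified from many copies [15], and a ladder can absorb energy shifts [16].

*Discussion.—* Within Definition 1, the measured chain rule of [3] admits no other divergence for $\alpha\ge1$, and the sandwiched rule admits no other additive divergence for $\alpha>1$. In the remaining ranges both rules extend, and we have found how far. No additive extension of the Kullback–Leibler divergence avoids regularization. We do not know whether convexity can be dropped from Theorem 2(b), and we do not classify the solutions of (1) strictly between its two ends.

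---

# Supplemental Materials

Sections II–IV prove the three theorems. They use four auxiliary lemmas, which are proved in Section V from Section I alone.

## I. Preliminaries

### A. Notations and known results

Logarithms are natural, vectors of numbers are identified with diagonal matrices, and $\rho\ll\sigma$ means $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. We put $\gamma:=1-1/\alpha$. For $\alpha\neq1$ let $\chi(x):=\gamma^{-1}\log x$ and $\phi(y):=y^\gamma$. For $\alpha=1$ let $\chi(x):=x$ and $\phi(y):=\log y$.

By Fekete's lemma, the limit defining $\mathbb D^{\inf,\infty}$ equals the infimum over $n$. Infinite values cause no difficulty: if one term is finite, so is the first, by data processing. We use the following results.

**(F1)** [3] The measured divergence satisfies (1) for all $\alpha>0$. The sandwiched divergence satisfies (2) for $\alpha\ge1/2$.

**(F2)** [17,18] The limit $\check D_\alpha(\rho\|\sigma):=\lim_n\frac1nD_{\mathrm M,\alpha}(\rho^{\otimes n}\|\sigma^{\otimes n})$ equals $D_{\mathrm S,\alpha}$ for $\alpha\ge1/2$. For $\alpha<1/2$, exchanging the arguments shows that it equals $\frac\alpha{1-\alpha}D_{\mathrm S,1-\alpha}(\sigma\|\rho)$ on states. It is an additive quantum Rényi divergence. At $\alpha=1/2$ it equals $D_{\mathrm M,1/2}$. For $\alpha\ne1/2$ it strictly exceeds $D_{\mathrm M,\alpha}$ on every non-commuting pair of positive definite states.

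**(F3)** [18] For $\alpha\ge1$,

$$D_{\mathrm M,\alpha}(\rho\|\sigma)=\sup_{Y>0}\ \chi(\operatorname{Tr}\rho\,\phi(Y))-\log\operatorname{Tr}\sigma Y.$$

For $\rho,\sigma>0$ the supremum is attained, by an operator diagonal in an optimal measurement basis.

**(F4)** [9] The mean $\#$ is monotone and jointly concave. It respects invertible congruences, direct sums and tensor products, and $(sX)\#(tY)=s^\alpha t^{1-\alpha}(X\#Y)$. Unital positive maps satisfy $\Phi(X\#Y)\le\Phi(X)\#\Phi(Y)$. Also $X\#Y\le\alpha X+(1-\alpha)Y$, with equality only if $X=Y$.

**(F5)** [11] A pinching $\mathcal P$ with $m$ blocks satisfies $Z\le m\mathcal P(Z)$ for $Z\ge0$. The $n$-th tensor power of a positive $d\times d$ matrix has at most $(n+1)^d$ distinct eigenvalues.

### B. Consequences of the axioms

**Lemma 4** (Elementary properties.) *Every quantum Rényi divergence of order $\alpha$ has the following properties.*

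*(a) It equals $D_\alpha$ on commuting pairs, and $\mathbb D(\rho\|c\sigma)=\mathbb D(\rho\|\sigma)-\log c$. Moreover $\mathbb D\ge D_{\mathrm M,\alpha}$, and $\mathbb D\ge\check D_\alpha$ if $\mathbb D$ is additive. For $\alpha\geq1$ it is infinite unless $\rho\ll\sigma$.*

*(b) $\mathbb D(\rho\oplus0\|\sigma\oplus\xi)=\mathbb D(\rho\|\sigma)$. If $\sigma\le\kappa\sigma'$, then $\mathbb D(\rho\|\sigma')\le\mathbb D(\rho\|\sigma)+\log\kappa$.*

*(c) If $\alpha<1$ and the states $\rho,\rho'$ satisfy $\rho\le\kappa\rho'$, then $\mathbb D(\rho'\|\sigma)\le\mathbb D(\rho\|\sigma)+\frac\alpha{1-\alpha}\log\kappa$.*

*(d) If $\mathbb D'$ is another such divergence and $\mathbb D\le\mathbb D'$ on positive definite states, then $\mathbb D\le\mathbb D'$ everywhere.*

*(e) Let $(p_0,p)$ be a probability vector and $(q_0,q)$ a nonnegative vector. If $\rho\le L\sigma$, or if $q=0$, then*

$$\mathbb D(p_0\rho\oplus p\,\|\,q_0\sigma\oplus q)\ge\mathbb D(\rho\|\sigma)+D_\alpha\big((p_0,p)\|(q_0,Lq)\big).$$

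*Proof.* Part (a) follows directly from (D1) and (D2).

In (b), both sides of the equality are infinite if $\sigma=0$. Otherwise, replacing the content of the second block converts the pair into $(\rho\otimes(1,0),\sigma\otimes(1,\operatorname{Tr}\xi/\operatorname{Tr}\sigma))$ and back. For the inequality, take $\xi=\kappa\sigma'-\sigma$ and add the two blocks.

For (c), tensor with the pair $((1/\kappa,1-1/\kappa),(1,0))$, whose divergence is $\frac\alpha{1-\alpha}\log\kappa$. On the second symbol, prepare the state proportional to $\rho'-\rho/\kappa$. Then discard the symbol.

For (d), apply a depolarizing channel and let its strength tend to zero, using (D3) for $\mathbb D$ and (D1) for $\mathbb D'$.

For (e), prepare $\rho$ on each classical outcome. The first argument becomes $\rho\otimes(p_0,p)$, and the second is at most $\sigma\otimes(q_0,Lq)$. Apply (b) and (D2). $\square$

For $\alpha<1$, it follows that $\mathbb Q$ is finite, monotone in each argument and non-decreasing under channels, and that $\mathbb Q(s\rho\|t\sigma)=s^\alpha t^{1-\alpha}\mathbb Q(\rho\|\sigma)$.

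## II. Proof of Theorem 1

Statement 1 implies statement 2 by the recursion of [3]. Before the last channel use, the marginal on $B^{n-1}$ is the output of the first $n-1$ rounds. Applying (2) $n$ times gives $\mathbb D(\mathscr A_n\|\mathscr B_n)\ge n\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M)$, and non-adaptive strategies attain this rate.

Subsections A and B, together with (F1), show that statement 3 implies statement 1. In them we may assume that $\sigma_{RA}$ is a state. Subsection C shows that statements 1 and 2 fail whenever statement 3 does.

### A. Orders below one

Let $d=|R|$. Schur–Weyl duality gives $R^{\otimes n}=\bigoplus_\lambda U_\lambda\otimes V_\lambda$ and $Z^{\otimes n}=\bigoplus_\lambda\pi_\lambda(Z)\otimes I$. Measuring $\lambda$ and discarding $V_\lambda$ is a channel into $U:=\bigoplus_\lambda U_\lambda$, where $|U|\le(n+1)^{d^2}$.

Apply this channel to $\rho_{RA}^{\otimes n}$ and $\sigma_{RA}^{\otimes n}$, obtaining $\rho_{UA^n}$ and $\sigma_{UA^n}$. On tensor powers of states of $R$, it is reversed by preparing the maximally mixed state of $V_\lambda$. Hence

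$$\mathbb D(\rho_U\|\sigma_U)=n\,\mathbb D(\rho_R\|\sigma_R).\tag{4}$$

By Lemma 10, $\rho_{UA^n}\le|U|^2\rho_U\otimes\omega$ and $\sigma_{UA^n}\le|U|^2\sigma_U\otimes\omega'$ for some states $\omega,\omega'$. Completely positive maps on $A^n$ preserve these inequalities. For $\alpha<1$, Lemma 4(b,c) and additivity therefore give

$$\begin{aligned}n\,\mathbb D(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))&\ge\mathbb D(\mathcal N^{\otimes n}(\rho_{UA^n})\|\mathcal M^{\otimes n}(\sigma_{UA^n}))\\&\ge n\,\mathbb D(\rho_R\|\sigma_R)+\mathbb D^{\inf}(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})-\tfrac2{1-\alpha}\log|U|.\end{aligned}$$

Dividing by $n$ and letting $n\to\infty$ proves (2).

### B. Order one

Rule (2) is trivial for $d=1$, so let $d\ge2$. Write $\rho_{UA^n}=\bigoplus_\lambda p_\lambda\rho^\lambda$ and $\sigma_{UA^n}=\bigoplus_\lambda q_\lambda\sigma^\lambda$, with states $\rho^\lambda,\sigma^\lambda$ on $U_\lambda A^n$.

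**Lemma 5** (Erasing the reference.) *Suppose that $\rho_R,\sigma_R>0$ and that $\rho_R$ has simple spectrum. Fix $\varepsilon\in(0,1/4)$. For all large $n$ and every $\lambda$, there are a trace non-increasing completely positive map $\Lambda$ on $U_\lambda$ and states $\omega\ll\rho_A^{\otimes n}$ and $\omega'\ll\sigma_A^{\otimes n}$ such that*

$$\Lambda(\rho^\lambda)\le\rho^\lambda_U\otimes\omega,\qquad\operatorname{Tr}\Lambda(\rho^\lambda)\ge1-4\varepsilon,\qquad\Lambda(\sigma^\lambda)\le e^{O(n^{3/4})}\,\sigma^\lambda_U\otimes\omega'.$$

*The implicit constant does not depend on $\lambda$.*

*Proof.* All constants below depend only on $\rho_R$, $\sigma_R$ and $\varepsilon$. Let $|1\rangle,\dots,|d\rangle$ be the eigenbasis of $\rho_R$, with eigenvalues $r_1>\dots>r_d$. For an operator $Z$ on $R$, let $J(Z)$ be the action on $U_\lambda$ of the sum of $Z$ over the $n$ sites. Define the submultiplicative norm

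$$\|T\|_*:=\max\big\{\|T\|,\ \|(\rho_U^\lambda)^{-1/2}T(\rho_U^\lambda)^{1/2}\|,\ \|(\sigma_U^\lambda)^{-1/2}T(\sigma_U^\lambda)^{1/2}\|\big\}.$$

We have $\rho^\lambda_U\propto\pi_\lambda(\rho_R)$, $\sigma^\lambda_U\propto\pi_\lambda(\sigma_R)$ and $\pi_\lambda(g)^{-1}J(Z)\pi_\lambda(g)=J(g^{-1}Zg)$. Hence $\|J(Z)\|_*=O(n\|Z\|)$.

*Low levels.* Let $|0\rangle$ be the unit highest-weight vector of $U_\lambda$. Put $F_i:=J(|i+1\rangle\langle i|)$ and

$$H:=J\Big(\sum_i i\,|i\rangle\langle i|\Big)-\sum_i i\lambda_i.$$

The spectrum of $H$ lies in $\{0,\dots,dn\}$. Its eigenspace at level $k$ is spanned by the vectors $F_{i_1}\cdots F_{i_k}|0\rangle$, and has dimension at most $(k+1)^{d^2}$ by the Poincaré–Birkhoff–Witt theorem. In particular, the kernel of $H$ is spanned by $|0\rangle$.

The state $\rho^\lambda_U$ commutes with $H$. Its eigenvalues at level $k$ are at most $\theta^k$, where $\theta:=\max_i r_{i+1}/r_i<1$. Choose a constant $\ell$ with $\sum_{k>\ell}(k+1)^{d^2}\theta^k\le\varepsilon$. Let $\{|e_a\rangle\}$ be an orthonormal eigenbasis of $\rho_U^\lambda$ on the levels up to $\ell$, with eigenvalues $t_a$. It has $O(1)$ elements, and $\sum_at_a\ge1-\varepsilon$.

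Consider the Gram matrix of the vectors $F_{i_1}\cdots F_{i_k}|0\rangle$ with $k\le\ell$. It has bounded size, and its entries are at most $n^{2\ell}$ in modulus. The entries are integers, because the weights are integers and

$$[F_i^\dagger,F_j]=\delta_{ij}\,J(|i\rangle\langle i|-|i+1\rangle\langle i+1|).$$

The product of its nonzero eigenvalues is therefore a positive integer, so each of them is at least $n^{-O(1)}$. It follows that $|e_a\rangle=T_a|0\rangle$, where $T_a$ is a combination of words of length at most $\ell$ with coefficients $n^{O(1)}$. Thus $\|T_a\|_*$ and $\|T_a^\dagger\|_*$ are $n^{O(1)}$.

*The filter.* Let $C_m$ be the Chebyshev polynomial of degree $m=\lceil n^{3/4}\rceil$, and set

$$f(x):=C_m\Big(1+\frac{2(1-x)}{dn}\Big)\Big/C_m\Big(1+\frac2{dn}\Big).$$

The denominator is at least $\frac12e^{m/\sqrt{dn}}$. For $1\le x\le dn$ the numerator is at most one in modulus. Hence $\Delta:=f(H)-|0\rangle\langle0|$ satisfies $\|\Delta\|\le2e^{-n^{1/4}/\sqrt d}$. Since $\|H\|_*=O(n)$, the recurrence $C_{k+1}(x)=2xC_k(x)-C_{k-1}(x)$ gives $\|f(H)\|_*\le e^{O(m)}$.

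Define

$$K_{ab}:=\sqrt{t_a}\,T_af(H)T_b^\dagger=\sqrt{t_a}\,|e_a\rangle\langle e_b|+Z_{ab},\qquad Z_{ab}:=\sqrt{t_a}\,T_a\Delta T_b^\dagger,$$

and $\Lambda(\cdot):=(1+2\varepsilon)^{-1}\sum_{a,b}K_{ab}(\cdot)K_{ab}^\dagger$. Because $\Delta$ commutes with $\rho_U^\lambda$, both $\|Z_{ab}\|$ and $\|(\rho_U^\lambda)^{-1/2}Z_{ab}(\rho_U^\lambda)^{1/2}\|$ decay faster than any power of $n$. Consequently

$$\sum_{a,b} K_{ab}^\dagger K_{ab}=\Big(\sum_at_a\Big)\sum_b|e_b\rangle\langle e_b|+o(1).$$

For large $n$, the map $\Lambda$ is thus trace non-increasing, and $\operatorname{Tr}\Lambda(\rho^\lambda)\ge(1-2\varepsilon)/(1+2\varepsilon)\ge1-4\varepsilon$.

*The operator inequalities.* Lemma 10 gives $\rho^\lambda\le n^{O(1)}\rho_U^\lambda\otimes\omega_0$ and $\sigma^\lambda\le n^{O(1)}\sigma_U^\lambda\otimes\omega'$, with $\omega_0\ll\rho_A^{\otimes n}$ and $\omega'\ll\sigma_A^{\otimes n}$. For $\tau>0$ we have $T\tau T^\dagger\le\|\tau^{-1/2}T\tau^{1/2}\|^2\tau$. Together with $\|K_{ab}\|_*\le e^{O(m)}$, this proves the bound on $\Lambda(\sigma^\lambda)$.

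For $\rho^\lambda$, use $(S+Z)\rho(S+Z)^\dagger\le(1+\varepsilon)S\rho S^\dagger+(1+\varepsilon^{-1})Z\rho Z^\dagger$ to get

$$\sum_{a,b}K_{ab}\rho^\lambda K_{ab}^\dagger\le\rho_U^\lambda\otimes\big[(1+\varepsilon)\rho^\lambda_{A^n}+o(1)\,\omega_0\big].$$

For large $n$ the bracket has trace at most $1+2\varepsilon$. Take $\omega$ to be its normalization. $\square$

We now prove (2) for $\alpha=1$. Apply to $R$ the channel $Z\mapsto(1-t)Z+t(\operatorname{Tr}Z)\tau$. Here the state $\tau>0$ is diagonal, with strictly decreasing entries, in a decreasingly ordered eigenbasis of $\rho_R$. This does not increase the left side of (2). By (D3), letting $t\to0$, it suffices to treat states satisfying the hypotheses of Lemma 5.

We may assume that the left side is finite, so that $\mathcal N(\rho_{RA})\ll\mathcal M(\sigma_{RA})$. All operators on $B^n$ below are then supported on the $n$-th tensor power of $\operatorname{supp}\mathcal M(\sigma_A)$, to which we restrict.

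Apply Lemma 11, with the map $\Lambda$, to the pair $(\mathcal N^{\otimes n}(\rho^\lambda),\mathcal M^{\otimes n}(\sigma^\lambda))$ and the targets

$$\rho'=\rho_U^\lambda\otimes\mathcal N^{\otimes n}(\omega),\qquad\sigma'=\sigma_U^\lambda\otimes\mathcal M^{\otimes n}\big(\tfrac12\omega'+\tfrac12\sigma_A^{\otimes n}\big).$$

We can take $\kappa=e^{O(n^{3/4})}$. Since $\sigma^\lambda_U\ge\lambda_{\min}(\sigma_R)^nI$, we can take $L=e^{cn}$, with $c$ independent of $\varepsilon$ and $\lambda$. By additivity,

$$\mathbb D(\mathcal N^{\otimes n}(\rho^\lambda)\|\mathcal M^{\otimes n}(\sigma^\lambda))\ge\mathbb D(\rho_U^\lambda\|\sigma_U^\lambda)+\mathbb D^{\inf}(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})-O(n^{3/4})-16c\varepsilon n.$$

Average with the weights $p_\lambda$ and add $D_1(p\|q)$. By Lemma 12 and data processing, the left side becomes at most $n\,\mathbb D(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))$. By Lemma 12 and (4), the first term on the right becomes $n\,\mathbb D(\rho_R\|\sigma_R)$. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.

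### C. Counter-example above order one

Let $\alpha>1$, and let $\rho,\sigma>0$ be states on $R$. Let $\rho'$ be the pinching of $\rho$ in the $\nu$ eigenspaces of $\sigma$. Choose $a\in(0,1)$ with $a\rho'\le\rho$. On a copy $A$ of $R$, define $E$ by $E^{\mathsf T}:=a\rho^{-1/2}\rho'\rho^{-1/2}$. By (F5), $(a/\nu)I\le E\le I$.

Let $\mathcal N$ measure $\{E,I-E\}$, and let $\mathcal M$ always output the coin $(\delta,1-\delta)$. On any input to $\mathcal N^{\otimes n}$, the first outcome occurs in every round with probability at least $(a/\nu)^n$. Keeping only this term of the Rényi sum gives

$$\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M)\ge\gamma^{-1}\log(a/\nu)-\log\delta.$$

Let $\rho_{RA}$ be the pure state with vector $\sum_i\rho^{1/2}|i\rangle\otimes|i\rangle$, and let $\sigma_{RA}$ be any extension of $\sigma$. The two outputs are

$$a\rho'\oplus(\rho-a\rho')\qquad\text{and}\qquad\delta\sigma\oplus(1-\delta)\sigma.$$

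Put $s:=\lambda_{\min}(\sigma)$. Start from the commuting pair $\big(\rho'\otimes(a,1-a),\ \sigma\otimes(\delta,(1-\delta)s)\big)$ and replace the content of the second block by $(\rho-a\rho')/(1-a)$. This produces the first output exactly, and an operator below the second. By Lemma 4(b), as $\delta\to0$,

$$\mathbb D(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))\le D_\alpha(\rho'\|\sigma)+\gamma^{-1}\log a-\log\delta+o(1).$$

The right side of (2) therefore exceeds the left side by at least

$$\mathbb D(\rho\|\sigma)-D_\alpha(\rho'\|\sigma)-\gamma^{-1}\log\nu-o(1).\tag{5}$$

Suppose that $\mathbb D\ne D_{\mathrm S,\alpha}$. By Lemma 4(a,d), $\mathbb D>D_{\mathrm S,\alpha}$ on some pair of positive definite states. Take $(\rho,\sigma)$ to be its $k$-th tensor power. Then $D_\alpha(\rho'\|\sigma)\le D_{\mathrm S,\alpha}(\rho\|\sigma)$, and $\nu$ is polynomial in $k$. So (5) is arbitrarily large when $k$ is large and $\delta$ is then chosen small.

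To refute statement 2, use the channels $\mathcal N'(\cdot):=\rho\otimes\mathcal N(\cdot)$ and $\mathcal M'(\cdot):=\sigma\otimes\mathcal M(\cdot)$. By additivity, their non-adaptive rate is the right side of (2). The environment of $\mathcal N'$ holds a purification of $\rho$, which an adaptive adversary feeds into the next round. Apart from two boundary systems, the outputs are then $n-1$ copies of the two operators above. The adaptive rate is thus at most the left side of (2). This completes the proof of Theorem 1. $\square$

**Remark 1.** For the Petz divergence $\log\operatorname{Tr}\rho^2\sigma^{-1}$, take $\rho=\frac1{10}\begin{pmatrix}9&2\\2&1\end{pmatrix}$ and $\sigma=\operatorname{diag}(1-s,s)$. Letting $\delta\to0$ and then $s\to0$, the bound (5) tends to $\log(5/4)$.

## III. Proof of Theorem 2

### A. Counter-examples from witnesses

**Definition 2** (Witness.) Let $X,Y$ be Hermitian operators on a system $S$, with $Y>0$, and with $X>0$ if $\alpha\ne1$. The pair is a *witness* for $\mathbb D$ if, for all states $\rho$ and all nonzero $\sigma\geq0$ on $S$,

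$$\mathbb D(\rho\|\sigma)\ge\chi(\operatorname{Tr}\rho X)-\log\operatorname{Tr}\sigma Y.\tag{6}$$

For $\alpha<1$ it is *admissible* if $X\#Y\ge I$. For $\alpha\ge1$ it is *admissible* if $X\le\phi(Y)$.

**Lemma 6** (Commuting outputs.) *Suppose that $\mathbb D$ has a witness that is not admissible. Then there are quantum channels $\mathcal N,\mathcal M$, an integer $n$, and commuting outputs $\rho_n$ of $\mathcal N^{\otimes n}$ and $\sigma_n$ of $\mathcal M^{\otimes n}$ such that*

$$D_\alpha(\rho_n\|\sigma_n)<n\,\mathbb D^{\inf}(\mathcal N\|\mathcal M).$$

*Proof.* It suffices to find a completely positive $\mathcal M$. Indeed, for small $c>0$ we can complete $c\mathcal M$ to a channel by adding one output symbol that $\mathcal N$ never produces. By Lemma 4(a,b), both sides then shift by $-n\log c$.

The two input spaces may also differ. Embed the smaller in the larger, and precompose with a channel that reverses the embedding. This changes no output set.

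Let $d=|S|$ and $m:=(n+1)^d$. For $\alpha\ne1$, the rescaling $(X,Y)\mapsto(cX,c^{1/\gamma}Y)$ affects neither (6) nor admissibility. We then assume $X\ge I$ and use the channel

$$\mathcal N(Z):=X^{-1/2}ZX^{-1/2}\oplus\operatorname{Tr}[(I-X^{-1})Z].\tag{7}$$

Its outputs have the form $t\rho\oplus(1-t)$, where $\rho$ is a state and $t\operatorname{Tr}\rho X=1$.

*1) The case $\alpha<1$.* Let $\mathcal M(Z):=Y^{-1/2}ZY^{-1/2}\oplus0$. Its outputs are $\sigma\oplus0$ with $\operatorname{Tr}\sigma Y=1$. By Lemma 4(e) and (6), any two outputs have divergence at least $\mathbb D(\rho\|\sigma)+\gamma^{-1}\log t\ge0$. Hence $\mathbb D^{\inf}(\mathcal N\|\mathcal M)\ge0$.

Choose a unit vector $u$ with $g:=\langle u|X\#Y|u\rangle<1$. Let $\sum_zz\Pi_z$ be the spectral decomposition of $(X^{-1/2}YX^{-1/2})^{\otimes n}$. Put

$$v_z:=(X^{-1/2})^{\otimes n}\Pi_z(X^{1/2}u)^{\otimes n},\qquad w_z:=\langle v_z|X^{\otimes n}|v_z\rangle.$$

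Then $\langle v_z|Y^{\otimes n}|v_z\rangle=zw_z$ and $\sum_zz^{1-\alpha}w_z=g^n$. Since $\sum_zv_z=u^{\otimes n}$, some $z$ has $\|v_z\|\ge1/m$.

Use the normalizations of $(X^{1/2})^{\otimes n}v_z$ and $(Y^{1/2})^{\otimes n}v_z$ as inputs. On the block $S^{\otimes n}$, the outputs are $|v_z\rangle\langle v_z|/w_z$ and $|v_z\rangle\langle v_z|/(zw_z)$. The second output vanishes on all other blocks. The outputs therefore commute, and

$$\operatorname{Tr}\rho_n^\alpha\sigma_n^{1-\alpha}=\frac{\|v_z\|^2}{z^{1-\alpha}w_z}\ge\frac{g^{-n}}{m^2}.$$

For large $n$ this exceeds one, so $D_\alpha(\rho_n\|\sigma_n)<0$.

In the two remaining cases we extend $Y$ to $\hat Y>0$ on the output space of $\mathcal N$, and put $\mathcal M(Z):=\hat Y^{-1/2}Z\hat Y^{-1/2}$. The outputs of $\mathcal M^{\otimes n}$ are exactly the operators $\sigma_n\ge0$ with $\operatorname{Tr}\sigma_n\hat Y^{\otimes n}=1$. When bounding $\mathbb D^{\inf}$ from below, we may pinch the output of $\mathcal M$ to the blocks of $\mathcal N$.

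We also use the following observation, which is clear in a product eigenbasis of $Y$.

$(*)$ Suppose that $v$ lies in the spectral subspace $\{Y^{\otimes n}\le y\}$. After any measurement outcome on $k$ sites, the state of the other sites is supported in $\{Y^{\otimes(n-k)}\le y\|Y^{-1}\|^k\}$.

*2) The case $\alpha>1$.* Use (7) and $\hat Y:=Y\oplus\delta$. A pinched output of $\mathcal M$ is $\sigma\oplus s$ with $\operatorname{Tr}\sigma Y\le1$. The divergence of two outputs is infinite unless $\rho\ll\sigma$. In that case Lemma 4(e) and (6) bound it below by $\mathbb D(\rho\|\sigma)+\gamma^{-1}\log t\ge0$. Again $\mathbb D^{\inf}(\mathcal N\|\mathcal M)\ge0$.

Now $g:=\|Y^{-\gamma/2}XY^{-\gamma/2}\|>1$. Apply (F5) to the $n$-th tensor power of this operator, pinching in the eigenspaces of $Y^{\otimes n}$. We obtain a unit vector $v$ with

$$Y^{\otimes n}v=yv,\qquad w:=\langle v|X^{\otimes n}|v\rangle\ge y^\gamma g^n/m.$$

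On the input $(X^{1/2})^{\otimes n}v/\sqrt w$, the output of $\mathcal N^{\otimes n}$ is $\rho_n=\bigoplus_Tp_T\rho_T$. Here $T$ is the set of rounds that return the extra symbol, $\rho_T$ is a state, and

$$p_T\rho_T=w^{-1}\operatorname{Tr}_T\big[(X-I)^{\otimes T}|v\rangle\langle v|\big].$$

Thus $p_T\le\|X\|^{|T|}/w$. By $(*)$, $y_T:=\operatorname{Tr}\rho_T\hat Y^{\otimes n}\le y(\delta\|Y^{-1}\|)^{|T|}$.

Set $c:=\sum_Tp_Ty_T^\gamma$ and $\sigma_n:=c^{-1}\bigoplus_Tp_Ty_T^{\gamma-1}\rho_T$. This is an output of $\mathcal M^{\otimes n}$ that commutes with $\rho_n$, and $D_\alpha(\rho_n\|\sigma_n)=\gamma^{-1}\log c$. Moreover,

$$c\le m\,g^{-n}\big(1+\|X\|(\delta\|Y^{-1}\|)^\gamma\big)^n.$$

This is below one for small $\delta$ and large $n$.

*3) The case $\alpha=1$.* Write $X=\sum_jx_j|j\rangle\langle j|$. For $\eta\in(0,1)$, set

$$\mathcal N(Z):=(1-\eta)Z\oplus\big(\eta\langle j|Z|j\rangle\big)_{j=1}^d,\qquad\hat Y:=Y\oplus\big(e^{-x_j/\eta}\big)_{j=1}^d.$$

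A pinched output of $\mathcal M$ is $s_0\sigma\oplus(s_j)_j$, with $\operatorname{Tr}\sigma Y=1$ and $s_0+\sum_js_je^{-x_j/\eta}=1$. Enlarge $\sigma$ to $\sigma+\eta I$ and apply Lemma 4(e) with $L=1/\eta$. With $p:=(1-\eta,(\eta\rho_{jj})_j)$, the divergence of $\mathcal N(\rho)$ from this output is at least

$$\mathbb D(\rho\|\sigma+\eta I)+D_1\big(p\|(s_0,(s_j/\eta)_j)\big).$$

By (6), the first term is at least $\operatorname{Tr}\rho X-\log(1+\eta\operatorname{Tr}Y)$. Since $(s_0,(s_je^{-x_j/\eta})_j)$ is a probability vector, the second is at least $\eta\log\eta-\operatorname{Tr}\rho X$. Therefore

$$\mathbb D^{\inf}(\mathcal N\|\mathcal M)\ge\eta\log\eta-\log(1+\eta\operatorname{Tr}Y).\tag{8}$$

Choose a unit vector $u$ with $g:=\langle u|X-\log Y|u\rangle>0$, and put $y:=e^{n(\langle u|\log Y|u\rangle+\eta)}$. Let $v$ be the normalized projection of $u^{\otimes n}$ onto $\{Y^{\otimes n}\le y\}$. By the law of large numbers, $\|v-u^{\otimes n}\|\to0$.

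On input $v$, the output is $\rho_n=\bigoplus_bp_b\rho_b$, where $b$ records the measured rounds and their outcomes. Put $y_b:=\operatorname{Tr}\rho_b\hat Y^{\otimes n}$ and $\sigma_n:=\bigoplus_bp_b\rho_b/y_b$. This is an output of $\mathcal M^{\otimes n}$ that commutes with $\rho_n$. Each round is measured with probability $\eta$, so $(*)$ gives

$$\begin{aligned}D_1(\rho_n\|\sigma_n)=\sum_bp_b\log y_b&\le\log y+n\eta\log\|Y^{-1}\|-\sum_{i=1}^n\langle v|X_i|v\rangle\\&=n\big(-g+\eta+\eta\log\|Y^{-1}\|+o(1)\big).\end{aligned}$$

Here $X_i$ is $X$ acting on site $i$. For small $\eta$ and large $n$, this is below $n$ times the right side of (8). $\square$

### B. Upper bounds from admissibility

**Proposition 7.** *Suppose that every witness for $\mathbb D$ is admissible. If $\alpha\ge1$, then $\mathbb D=D_{\mathrm M,\alpha}$. If $\alpha<1$ and $\mathbb D$ is convex, then $\mathbb D\le D_{\mathrm{KA},\alpha}$.*

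*Proof.* By Lemma 4(a,d) and Lemma 8 below, it suffices to prove the upper bounds for positive definite states $\rho,\sigma$ on $S$.

*1) The case $\alpha\ge1$.* Let $Y_0$ be optimal in (F3), scaled so that $\operatorname{Tr}\sigma Y_0=1$. Let $\psi$ be a purification of $\rho$ on $SS'$, and put $Y:=Y_0\otimes I$. For states $\tau$ on $SS'$, define

$$G(\tau):=\chi^{-1}\Big(\min\{\mathbb D(\tau\|\xi):\ \xi\ge0,\ \operatorname{Tr}\xi Y=1\}\Big).$$

By (D3) and compactness, the minimum is attained and $G$ is lower semicontinuous. By (F3), $G(\tau)\ge\operatorname{Tr}\tau\phi(Y)$.

Suppose this inequality were strict at $\psi$. Then for some $\eta>0$ we would have $G(\tau)\ge\operatorname{Tr}\tau\phi(Y)+\eta$ whenever $\operatorname{Tr}\tau\psi\ge1-\eta$. Put

$$X:=\phi(Y)+t\big(\psi-(1-\eta)I\big),$$

with $t\in(0,1]$, small enough that $X>0$ if $\alpha>1$. The added term has expectation at most $\eta$, and negative expectation when $\operatorname{Tr}\tau\psi<1-\eta$. So $\operatorname{Tr}\tau X\le G(\tau)$ for all $\tau$, and $(X,Y)$ is a witness. But $\operatorname{Tr}\psi(X-\phi(Y))=t\eta>0$, which contradicts admissibility.

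Hence some $\xi$ with $\operatorname{Tr}\xi_SY_0=1$ satisfies

$$D_{\mathrm M,\alpha}(\rho\|\xi_S)\le\mathbb D(\rho\|\xi_S)\le\mathbb D(\psi\|\xi)=\chi(\operatorname{Tr}\rho\,\phi(Y_0))=D_{\mathrm M,\alpha}(\rho\|\sigma).\tag{9}$$

It follows that $Y_0$ is optimal in (F3) for $(\rho,\xi_S)$ as well. By stationarity, $\xi_S$ and $\sigma$ both equal the gradient of $Y'\mapsto\chi(\operatorname{Tr}\rho\,\phi(Y'))$ at $Y_0$. So $\xi_S=\sigma$, and (9) gives the claim.

*2) The case $\alpha<1$.* The function $\mathbb Q$ is concave and homogeneous of degree one. A supergradient at $(\rho,\sigma)$ gives Hermitian operators $X,Y$ such that

$$\mathbb Q(\rho'\|\sigma')\le\alpha\operatorname{Tr}\rho'X+(1-\alpha)\operatorname{Tr}\sigma'Y\qquad(\rho',\sigma'\ge0),$$

with equality at $(\rho,\sigma)$. Since $\mathbb Q\ge0$, we have $X,Y\ge0$. Optimizing the scale of $\sigma'$ gives

$$\mathbb Q(\rho'\|\sigma')\le(\operatorname{Tr}\rho'X)^\alpha(\operatorname{Tr}\sigma'Y)^{1-\alpha}.$$

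Taking $\rho'=\sigma'$ pure shows that $X,Y>0$. Thus $(X,Y)$ is a witness. Being admissible, it is feasible in (3), so $\mathbb Q(\rho\|\sigma)\ge Q_{\mathrm{KA},\alpha}(\rho\|\sigma)$. $\square$

### C. Tightness below order one

**Lemma 8.** *For $\alpha<1$, $D_{\mathrm{KA},\alpha}$ is a convex quantum Rényi divergence satisfying (1). It is infinite on any two distinct pure states.*

*Proof.* As an infimum of linear functions, $Q_{\mathrm{KA},\alpha}$ is concave and upper semicontinuous. By (F4), adjoints of channels preserve feasibility in (3), which gives (D1). In particular pinchings do, so $Q_{\mathrm{KA},\alpha}$ is additive on direct sums.

The rescaling $(X,Y)\mapsto(t^{\alpha-1}X,t^\alpha Y)$ shows that the objective in (3) can be replaced by $(\operatorname{Tr}\rho X)^\alpha(\operatorname{Tr}\sigma Y)^{1-\alpha}$. Together with additivity on direct sums, this gives (D2).

If $(X,Y)$ is feasible on $R$ and $(X',Y')$ is feasible on $B$, then $(X\otimes X',Y\otimes Y')$ is feasible on $RB$. Hence

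$$Q_{\mathrm{KA},\alpha}(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))\le(\operatorname{Tr}\rho_RX)^\alpha(\operatorname{Tr}\sigma_RY)^{1-\alpha}\big[\alpha\|\mathcal N^\dagger(X')\|+(1-\alpha)\|\mathcal M^\dagger(Y')\|\big].$$

The feasible set is convex. By Sion's minimax theorem, the infimum of the bracket is the maximum of $Q_{\mathrm{KA},\alpha}(\mathcal N(\omega)\|\mathcal M(\omega'))$ over states $\omega,\omega'$. Taking also the infimum over $(X,Y)$ proves (1).

Finally, let $u_1,u_2$ be linearly independent unit vectors, and work in their span. Choose $T$ with $Tu_i\propto|i\rangle$ and $T^\dagger T\ge I$. Then

$$X=T^\dagger\operatorname{diag}(t^{1-\alpha},t^{\alpha-1})T,\qquad Y=T^\dagger\operatorname{diag}(t^{-\alpha},t^{\alpha})T$$

satisfy $X\#Y=T^\dagger T\ge I$. Both $\langle u_1|X|u_1\rangle$ and $\langle u_2|Y|u_2\rangle$ vanish as $t\to0$. $\square$

We can now prove Theorem 2. Iterating (1) gives $\mathbb D^{\inf}(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\ge n\mathbb D^{\inf}(\mathcal N\|\mathcal M)$. By Lemma 6, every witness is then admissible, and Proposition 7 applies. The remaining assertions follow from (F1) and Lemma 8, since $D_{\mathrm M,\alpha}$ is finite on non-orthogonal states for $\alpha<1$. $\square$

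## IV. Proof of Theorem 3

### A. One counter-example for all additive divergences

**Lemma 9** (Local agreement.) *For $\alpha<1$, $D_{\mathrm{KA},\alpha}=D_{\mathrm M,\alpha}$ on all pairs of states sufficiently close to $(I/d,I/d)$.*

*Proof.* Let $\rho,\sigma\ge I/(2d)$. Feasible points of (3) with objective at most one satisfy $X,Y\le CI$ for a constant $C$. They are also bounded away from zero, since $I\le X\#(CI)=C^{1-\alpha}X^\alpha$, and likewise for $Y$. So minimizers exist and lie in a fixed compact set.

At $\rho=\sigma=I/d$, the only minimizer is $X=Y=I$, by the equality case in (F4). For nearby pairs, every minimizer is therefore close to $(I,I)$, and

$$\Gamma:=\alpha(X\rho+\rho X)+(1-\alpha)(Y\sigma+\sigma Y)>0.$$

Suppose that $X\#Y$ had an eigenvalue above one, with spectral projection $P$. For small $t>0$, congruence by $I-tP$ would preserve feasibility. It would change the objective by $-t\operatorname{Tr}P\Gamma+O(t^2)<0$, which is impossible.

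Hence $X\#Y=I$, that is, $Y=X^{-\alpha/(1-\alpha)}$. Measure in an eigenbasis of $X$, with outcome distributions $p,q$. By the scalar arithmetic–geometric mean inequality, the objective is at least $\sum_ip_i^\alpha q_i^{1-\alpha}$. So $D_{\mathrm{KA},\alpha}\le D_{\mathrm M,\alpha}$, and Lemma 4(a) gives the reverse. $\square$

Let $\alpha\ne1/2$. We claim that $\check D_\alpha$ has a witness that is not admissible. For $\alpha\ge1$ this follows from (F2) and Proposition 7. For $\alpha<1$, choose non-commuting qubit states close to $I/2$. On them $\check D_\alpha>D_{\mathrm M,\alpha}=D_{\mathrm{KA},\alpha}$, by (F2) and Lemma 9. Since $\check D_\alpha$ is convex by Lemma 13(a), Proposition 7 again gives the claim.

Apply Lemma 6 to $\check D_\alpha$. The outputs commute, so every additive $\mathbb D$ of order $\alpha$ satisfies

$$\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M)\le\tfrac1nD_\alpha(\rho_n\|\sigma_n)<\check D_\alpha^{\inf}(\mathcal N\|\mathcal M)\le\mathbb D^{\inf}(\mathcal N\|\mathcal M).$$

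This proves part (a).

### B. Uniqueness of the fidelity

The divergence $D_{\mathrm S,1/2}=D_{\mathrm M,1/2}$ is additive and satisfies (1), so it needs no regularization.

Conversely, let $\mathbb D$ be additive of order $1/2$, with $\mathbb D^{\inf,\infty}=\mathbb D^{\inf}$ on all pairs of channels. By Lemma 6, all its witnesses are admissible. By Lemma 13(a) and Proposition 7, $\mathbb Q\ge Q_{\mathrm{KA},1/2}$.

Every positive definite pair $(\rho,\sigma)$ can be written as

$$\mathsf E(\tau):=(W^{1/2}\tau W^{1/2},\ W^{-1/2}\tau W^{-1/2}).$$

Here $W>0$ solves $W\sigma W=\rho$, and $\tau=W^{1/2}\sigma W^{1/2}$ has trace $\|\sqrt\rho\sqrt\sigma\|_1$. By Lemma 4(a,d) and homogeneity, it suffices to show that $\mathbb Q(\mathsf E(\tau))\ge1$ for every $W>0$ and every state $\tau>0$.

*1) Weak coherence.* Put $\tau_0:=(1-\varepsilon)I/d+\varepsilon\tau$ and $(\rho_0,\sigma_0):=\mathsf E(\tau_0)$. Fix $\varepsilon>0$ so small that

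$$\Gamma:=W^{1/2}\tau_0W^{-1/2}+W^{-1/2}\tau_0W^{1/2}\ge0.$$

Let $(X,Y)$ be feasible in (3), and put $G:=X\#Y\ge I$. Both

$$\begin{pmatrix}X&G\\G&Y\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}W^{1/2}\\-W^{-1/2}\end{pmatrix}\tau_0\begin{pmatrix}W^{1/2}&-W^{-1/2}\end{pmatrix}$$

are positive semidefinite. Taking the trace of their product gives

$$\operatorname{Tr}\rho_0X+\operatorname{Tr}\sigma_0Y\ge\operatorname{Tr}G\Gamma\ge\operatorname{Tr}\Gamma=2.$$

Hence $\mathbb Q(\rho_0\|\sigma_0)\ge1$.

*2) Amplification.* Let $\Psi_n$ be the channel that performs tomography on $n$ copies, obtains a consistent estimate $\hat\tau$, and prepares the state nearest to $\varepsilon^{-1}(\hat\tau-(1-\varepsilon)I/d)$. For every unitary $g$, we have $\Psi_n((g\tau_0g^\dagger)^{\otimes n})\to g\tau g^\dagger$. Average over the closure of the group $\{W^{it}:t\in\mathbb R\}$:

$$\Phi_n(Z):=\int g^\dagger\,\Psi_n\big(g^{\otimes n}Z(g^\dagger)^{\otimes n}\big)\,g\,dg.$$

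By dominated convergence, $\tau_n:=\Phi_n(\tau_0^{\otimes n})\to\tau$.

The channel $\Phi_n$ is covariant. Diagonalizing its Choi operator together with the group action gives Kraus operators $K_j$ and numbers $c_j>0$ with

$$W^{\pm1/2}K_j=c_j^{\pm1/2}K_j(W^{\pm1/2})^{\otimes n}.$$

Put $\rho_j':=K_j\rho_0^{\otimes n}K_j^\dagger$ and $\sigma_j':=K_j\sigma_0^{\otimes n}K_j^\dagger$. Then $\mathsf E(\tau_n)=(\sum_jc_j\rho_j',\sum_jc_j^{-1}\sigma_j')$, and

$$\mathbb Q(\mathsf E(\tau_n))\ge\mathbb Q\Big(\bigoplus_jc_j\rho_j'\Big\|\bigoplus_jc_j^{-1}\sigma_j'\Big)\ge\mathbb Q\Big(\bigoplus_j\rho_j'\Big\|\bigoplus_j\sigma_j'\Big)\ge\mathbb Q(\rho_0\|\sigma_0)^n\ge1.$$

The first and third steps use data processing. The second applies Lemma 13(b) to one block at a time. Since $\mathbb Q$ is concave, it is continuous at the positive definite pair $\mathsf E(\tau)$. Letting $n\to\infty$ completes the proof. $\square$

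## V. Useful properties

**Lemma 10** (Decoupling a small system.) *For every state $\tau_{UA}$ there is a state $\omega\ll\tau_A$ with $\tau_{UA}\le|U|^2\,\tau_U\otimes\omega$.*

*Proof.* Let $Z:=\tau_U^{-1/2}\tau_{UA}\tau_U^{-1/2}$, with the inverse taken on the support. Then $\operatorname{Tr}Z\le|U|$ and $Z_A\ll\tau_A$. Averaging $Z$ over the $|U|^2$ Weyl operators on $U$ gives $I\otimes Z_A/|U|$, and $Z$ is one of the terms. So $Z\le|U|\,I\otimes Z_A$. Conjugate by $\tau_U^{1/2}$ and take $\omega\propto Z_A$. $\square$

**Lemma 11** (Approximate data processing.) *Let $\mathbb D$ be a quantum Rényi divergence of order one, and let $\Lambda$ be completely positive and trace non-increasing. Let $\rho,\rho'$ be states and $\kappa,L\ge1$. Suppose that*

$$\Lambda(\rho)\le\rho',\quad\operatorname{Tr}\Lambda(\rho)\ge1-\varepsilon,\quad\Lambda(\sigma)\le\kappa\sigma',\quad\sigma'\ge I/L,\quad\operatorname{Tr}\sigma\le L.$$

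*Then $\mathbb D(\rho'\|\sigma')\le\mathbb D(\rho\|\sigma)+\log(\kappa+1)+4\varepsilon\log L$.*

*Proof.* Write $\rho'=\Lambda(\rho)+t\tau$, where $\tau$ is a state and $t\le\varepsilon$. Append the classical pair $p=(1,t)/(1+t)$ and $q=(1,L^{-2})$, on symbols $0$ and $1$. Then apply the following channel.

- On symbol $0$, attempt $\Lambda$. On success, output the result with flag $0$. On failure, output $\rho'$ with flag $1$.
- On symbol $1$, output $\tau$ with flag $0$.

The first argument becomes exactly $\rho'\otimes p$. Every state is at most $L\sigma'$, so the second argument becomes at most $\sigma'\otimes(\kappa+1,L^2)$. Hence

$$\mathbb D(\rho\|\sigma)+D_1(p\|q)\ge\mathbb D(\rho'\|\sigma')+D_1\big(p\|(\kappa+1,L^2)\big).$$

The two classical terms differ by $p_0\log(\kappa+1)+4p_1\log L$. $\square$

For faithful states, the next identity appears in [4]. We include a proof under the present axioms.

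**Lemma 12** (Flags at order one.) *Let $\mathbb D$ be additive of order one. Let $p>0$ be a probability vector, let $q>0$, and let $\rho_x\ll\sigma_x$ for all $x$. Then*

$$\mathbb D\Big(\bigoplus_xp_x\rho_x\Big\|\bigoplus_xq_x\sigma_x\Big)=D_1(p\|q)+\sum_xp_x\,\mathbb D(\rho_x\|\sigma_x).$$

*Proof.* Restricting to supports and rescaling, assume $\sigma_x>0$ and $q=p$. Fix $0<\eta<\min_xp_x$. Call a string of $k$ labels typical if each $x$ has frequency within $\eta$ of $p_x$.

For "$\ge$", start from $k$ copies of the flagged pair. Read the labels and fail unless they are typical. Keep $\lfloor k(p_x-\eta)\rfloor$ systems with label $x$, for each $x$, and discard everything else.

For "$\le$", start from $\lceil k(p_x+\eta)\rceil$ copies of each pair $(\rho_x,\sigma_x)$. Draw a string from $p^{\otimes k}$ and fail unless it is typical. Arrange the systems according to the string and discard the surplus. The target is $k$ copies of the flagged pair.

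In both cases $O(\eta k)$ systems are discarded. So Lemma 11 applies with $\kappa=e^{O(\eta k)}$, $L=e^{O(k)}$ and $\varepsilon\to0$. Use additivity, divide by $k$, let $k\to\infty$, and then let $\eta\to0$. $\square$

**Lemma 13** (Flags below order one.) *Let $\mathbb D$ be additive of order $\alpha<1$.*

*(a) $\mathbb D$ is convex.*

*(b) If $\alpha=1/2$ and $c>0$, then $\mathbb Q(\rho_0\oplus c\rho_1\|\sigma_0\oplus c^{-1}\sigma_1)\ge\mathbb Q(\rho_0\oplus\rho_1\|\sigma_0\oplus\sigma_1)$ for all $\rho_i,\sigma_i\ge0$.*

*Proof.* Sums and products of pairs are taken componentwise. The function $\mathbb Q$ is multiplicative, and by monotonicity it does not increase when a direct summand is removed.

(a) For pairs $\mathsf E,\mathsf F$, the pair $(\mathsf E\oplus\mathsf F)^{\otimes n}$ contains $\binom nk$ summands unitarily equivalent to $\mathsf E^{\otimes k}\otimes\mathsf F^{\otimes(n-k)}$. By data processing and (D2),

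$$\mathbb Q(\mathsf E+\mathsf F)^n\ge\mathbb Q(\mathsf E\oplus\mathsf F)^n\ge\max_k\binom nk\mathbb Q(\mathsf E)^k\mathbb Q(\mathsf F)^{n-k}\ge\frac{(\mathbb Q(\mathsf E)+\mathbb Q(\mathsf F))^n}{n+1}.$$

Taking $n$-th roots and letting $n\to\infty$ shows that $\mathbb Q$ is superadditive. Being homogeneous, it is concave.

(b) Denote the pairs on the left and right by $\mathsf E'$ and $\mathsf E$. The classical pair $\mathsf C_{a,b}:=\bigoplus_{k=a}^b(c^k,c^{-k})$ has $\mathbb Q(\mathsf C_{a,b})=b-a+1$. The pair $\mathsf E'\otimes\mathsf C_{0,n}$ contains $\mathsf E\otimes\mathsf C_{1,n}$ as a direct summand. Hence $(n+1)\mathbb Q(\mathsf E')\ge n\,\mathbb Q(\mathsf E)$ for every $n$, which gives the claim. $\square$
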